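# What the Scalar Test Equation Guarantees for Systems of Stochastic Differential Equations

Claude

*Autonomous unpublished manuscript*

## Abstract

Integrators for stiff stochastic differential equations are designed and compared on a scalar test equation. Without noise, this test decides stability for every linear system. When the drift and noise matrices do not commute, it has remained unclear what the test implies. We answer this question for methods that evaluate the diffusion once per step. A method that passes the test is mean-square stable, at every step size, on every $d$-dimensional linear system whose noise variance is below its critical value by a factor greater than $\sqrt e\,(2d-1)$. This factor cannot be replaced by $e(d-1)$. Across all dimensions, the worst factor is of order $s$ for one-step methods of degree $s$, and at most $2e$ for linear multistep methods. For the implicit Milstein method, which lies outside our class, no factor suffices even in dimension two. Finally, every consistent A-stable one-step or linear multistep method has explicit noise coefficients with which it preserves the stability of all linear systems.

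| Methods that pass the scalar test | Worst-case distortion |
|---|---|
| One diffusion evaluation per step, dimension $d$ | between $e(d-1)$ and $\sqrt e\,(2d-1)$ |
| One-step of degree $s$, any dimension | between $s$ and $18s$ |
| Linear multistep, any dimension | above $1$, at most $2e$ |
| Noise coefficients of Theorem 5, any dimension | at most $1$ |
| Drift-implicit Milstein, dimension two | infinite |

**Table 1.** The distortion is the largest factor by which discretization can lower the critical noise variance of a system.

## 1 Introduction

Stiff stochastic differential equations (SDEs) are usually integrated by implicit or exponential methods, in the hope that stability will not restrict the step size. The standard evidence is the *scalar test*. The method must be mean-square stable, at every step size, on $dX=\lambda X\,dt+\mu X\,dW$ for all complex $\lambda,\mu$ with $2\operatorname{Re}\lambda+|\mu|^2<0$. A method that passes is called mean-square A-stable (Saito and Mitsui, 1996; Higham, 2000a).

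Linearizing an application at an equilibrium gives a system instead,

$$dX=AX\,dt+\sum_{r=1}^m B_rX\,dW^r,\qquad X\in\mathbb C^d. \tag{1}$$

We study methods that store $k$ vectors in a state $Z_n$ and evaluate the diffusion at one point per step. With step size $h$, such a method turns (1) into

$$Z_{n+1}=M(hA)Z_n+\sum_{r=1}^m b(hA)\,B_r\,c(hA)Z_n\,\Delta W_n^r. \tag{2}$$

The $k\times k$ function $M$ is the underlying deterministic method. The row $c$ selects the point at which the diffusion is evaluated, and the column $b$ feeds the result into the state.

This template contains the stochastic and split-step $\theta$-methods, exponential Euler methods, Runge–Kutta methods with the noise frozen over a step, stabilized methods such as SK-ROCK (Abdulle et al., 2018), and linear multistep Maruyama methods (Buckwar and Winkler, 2006).

Without noise, triangularizing $A$ reduces (2) to scalar problems. With noise this reduction fails, because $A$ and the $B_r$ need not share a triangular form. The resulting doubt about the scalar test is raised by Buckwar and Kelly (2010) and Abdulle et al. (2013a). To our knowledge, no general implication from the scalar test to systems has been proved.

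We use an idea from distributed optimization. Sharma et al. (2026) express mean-square stability through a *noise gain* that depends only on the mean dynamics. They compare the gains of two momentum methods as Hardy-space norms, which compares their stability for every noise law at once. We apply this comparison to an integrator and the equation it approximates, and obtain four results.

1. The exact price of discretization, over all systems, is the squared norm of one operator attached to the method (Theorem 1).
2. The scalar test bounds this price by $\sqrt e\,(2d-1)$ in dimension $d$. The linear growth is necessary, and the leading constant is within a factor $1.22$ of optimal (Theorem 2).
3. For rational one-step methods and linear multistep methods there are dimension-free bounds of optimal order (Proposition 4). Suitable noise coefficients remove the loss entirely (Theorem 5), also for equations with memory (Corollary 6).
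4. Restricting the drift to symmetric matrices does not lower the price (Proposition 7).

## 2 Related Work

Scalar mean-square stability has been analyzed for $\theta$-methods (Higham, 2000a,b), two-step methods (Buckwar et al., 2006), drift-implicit Runge–Kutta methods (Debrabant and Rößler, 2009; Abdulle et al., 2013b) and exponential methods (Komori et al., 2017). For systems, Saito and Mitsui (2002) and Buckwar and Kelly (2010) study particular test families. Buckwar and Sickenberger (2012) give Kronecker-product criteria that decide stability for a given method, system and step size.

The closest result covering all systems is that of Huang (2012): the stochastic and split-step $\theta$-methods with $\theta\ge1/2$ preserve mean-square stability. Andersson and Kruse (2017) prove related energy estimates for BDF2. These arguments use identities specific to the method. Theorem 5 covers A-stable one-step and linear multistep methods with any number of stages or steps.

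The splitting of a positive map behind the noise gain is classical (Schneider, 1965; Damm, 2004). From Sharma et al. (2026, Theorem 1 and Proposition 2) we take the terminology, the passage from scalar $H^2$ inequalities to an ordering of gains, and the use of subordination. They use Littlewood's principle, whereas we need the boundary version of Elliott and Jury (2012).

Theorem 2 resembles the Kreiss matrix theorem, whose sharp constant is also linear in the dimension (Spijker, 1991). It rests on an inequality for rational functions that is related to Bernstein-type inequalities such as those of Dyn'kin (2000). We prove it by the level-set method of Nicola and Tilli (2022) and Kulikov (2022), adapted to functions with poles.

## 3 Setup

Write $\mathbb C_-$ for the open left half-plane, $\mathbb D$ for the unit disc and $\rho$ for the spectral radius. A matrix is *Hurwitz* if its eigenvalues lie in $\mathbb C_-$. A linear map on Hermitian matrices is *positive* if it preserves positive semidefiniteness, and $\mathcal M\preceq\mathcal N$ means that $\mathcal N-\mathcal M$ is positive.

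The Hardy space $H^2=H^2(\mathbb C_-)$ consists of the functions $f(z)=\int_0^\infty e^{tz}p(t)\,dt$ with $p\in L^2(0,\infty)$. Its norm is

$$\|f\|^2=\|p\|^2=\frac1{2\pi}\int_{\mathbb R}|f(i\omega)|^2\,d\omega .$$

### 3.1 Methods and stability

The entries of $M,b,c$ are meromorphic on $\mathbb C_-$. The *impulse response* of the method is

$$\tau_n(z)=c(z)M(z)^nb(z),\qquad n\ge0 .$$

**Definition 1 (Stability).** The system (1), or the scheme (2), is *mean-square stable* if the second moment of its state tends to zero from every initial state. The method is *A-stable* if $M,b,c$ are holomorphic on $\mathbb C_-$ and $\rho(M(z))<1$ there.

**One-step methods.** For $k=1$ put $R=M$ and $S=bc$, so that $\tau_n=SR^n$. The method is *consistent* if $R,S$ are holomorphic at zero, $R(z)=1+z+O(z^2)$ and $S(0)=1$. It has *degree* $s$ if $R,S$ are rational with a common denominator of degree at most $s$.

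**Linear multistep methods.** With $N_n=\sum_rB_rX_n\Delta W_n^r$, these are the recurrences

$$\sum_j\alpha_jX_{n+1-j}=hA\sum_j\beta_jX_{n+1-j}+\sum_j\gamma_jN_{n-j}.$$

Storing past values of $X$ and $N$ puts them in the form (2). Let $\alpha(w)=\sum_j\alpha_jw^j$, and define the polynomials $\beta,\gamma$ in the same way. We take $\alpha,\beta$ coprime and $\alpha(0)\ne0$. Then

$$\sum_{n\ge0}\tau_n(z)w^n=\frac{\gamma(w)}{\alpha(w)-z\beta(w)}. \tag{3}$$

We call the method *consistent* if $\alpha(1)=0$ and $-\alpha'(1)=\beta(1)=\gamma(1)$. A-stability means that $\alpha-z\beta$ has no zero in $\overline{\mathbb D}$ for $z\in\mathbb C_-$. For a consistent method this says that $\delta=\alpha/\beta$ maps $\mathbb D$ into the right half-plane.

### 3.2 Noise gains and the noise budget

For Hurwitz $A$, define the noise map and the exact and discrete noise gains by

$$\mathcal V(Y)=\sum_rB_rYB_r^*,\qquad \mathcal G(Y)=\int_0^\infty e^{tA}Ye^{tA^*}dt,\qquad \mathcal G_h(Y)=h\sum_{n\ge0}\tau_n(hA)\,Y\,\tau_n(hA)^* .$$

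The standard criteria, recalled in Appendix A.1, are

$$\begin{aligned}
\text{(1) is mean-square stable}&\iff A\text{ is Hurwitz and }\rho(\mathcal V\circ\mathcal G)<1,\\
\text{(2) is mean-square stable}&\iff \rho(M(hA))<1\text{ and }\rho(\mathcal V\circ\mathcal G_h)<1 .
\end{aligned}\tag{4}$$

The *noise budget* of the system is $1/\rho(\mathcal V\circ\mathcal G)$. It is the ratio of the critical noise variance to the actual one.

By (4), a method passes the scalar test exactly when it is A-stable and

$$2|\operatorname{Re}z|\sum_{n\ge0}|\tau_n(z)|^2\le1\qquad(z\in\mathbb C_-). \tag{5}$$

## 4 The Stability Boundary

### 4.1 The distortion of a method

Let $E_d$ be the set of functions $\phi(t)=v^*e^{tA}y$, where $v,y\in\mathbb C^d$ and $A$ is Hurwitz. The union of these sets is the span of the functions $t^je^{tz}$ with $z\in\mathbb C_-$. When the $\tau_n$ are holomorphic, define a linear operator on this span by

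$$T(t^je^{tz})=\bigl(\tau_n^{(j)}(z)\bigr)_{n\ge0},\qquad\text{so that}\qquad T(v^*e^{tA}y)=\bigl(v^*\tau_n(A)y\bigr)_{n\ge0}.$$

Thus $T$ sends an exact impulse response to the numerical one. The *distortion* of the method is

$$\kappa_d=\sup_{0\ne\phi\in E_d}\frac{\|T\phi\|_{\ell^2}^2}{\|\phi\|_{L^2}^2},\qquad \kappa=\sup_d\kappa_d .$$

> **Theorem 1 (Exact criterion).** Let the method be A-stable.
>
> (i) In dimension $d$, $\mathcal G_h\preceq\kappa_d\,\mathcal G$ for every $h>0$. The scheme is mean-square stable whenever the noise budget exceeds $\kappa_d$.
>
> (ii) For every $0<K<\kappa_d$, some $d$-dimensional system with one Brownian motion has budget above $K$, and the scheme with $h=1$ is not mean-square stable on it.
>
> (iii) If some $\tau_n\notin H^2$, then $\kappa=\infty$. Otherwise $\kappa$ is the least constant such that $\|\sum_na_n\tau_n\|^2\le\kappa\sum_n|a_n|^2$ for all finite sequences $(a_n)$.

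An A-stable method therefore preserves the stability of all linear systems exactly when $T$ is a contraction. The scalar test (5) is the condition $\kappa_1\le1$, which examines $T$ only on single exponentials.

### 4.2 From the scalar test to dimension $d$

A sum of $d$ exponentials can be arbitrarily smaller than its terms, so the triangle inequality gives no bound on $\kappa_d$. Nevertheless there is a bound that depends on neither the method nor the conditioning of $A$.

> **Theorem 2 (What the scalar test guarantees).**
>
> (i) Every method (2) that passes the scalar test has $\kappa_d\le\sqrt e\,(2d-1)$.
>
> (ii) For $d\ge2$, the supremum of $\kappa_d$ over consistent one-step methods of degree $d+1$ that pass the test is at least $d^d/(d-1)^{d-1}$, which exceeds $e(d-1)$.

Part (i) follows from the next inequality, applied to a matrix element $u$ of the resolvent of $A$.

> **Lemma 3 (Residue inequality).** Let $f$ be holomorphic on $\mathbb C_-$ with $2|\operatorname{Re}z|\,|f(z)|^2\le1$. Let $u$ be rational and vanish at infinity, with at most $d$ poles counted with multiplicity, all in $\mathbb C_-$. Then
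> $$\Bigl|\sum_{\mathbb C_-}\operatorname{Res}(fu)\Bigr|^2\le\sqrt e\,(2d-1)\cdot\frac1{2\pi}\int_{\mathbb R}|u(i\omega)|^2d\omega .$$

The proofs are in Appendices A.3 and A.4.

## 5 Implications for Stages, Steps and Noise Coefficients

### 5.1 Bounds that do not depend on the dimension

For a discretized partial differential equation $d$ is large, and the structure of the method gives better bounds.

> **Proposition 4 (Stages and steps).** Suppose that the method passes the scalar test.
>
> (i) If it is a one-step method of degree $s$, then $\kappa\le2e^{3/2}(2s-1)<18s$.
>
> (ii) If it is a consistent linear multistep method, then $\kappa\le2e$, whatever the number of steps.

The linear growth in (i) is necessary, and the constant in (ii) cannot be replaced by one (Examples 9 and 10).

### 5.2 Noise coefficients that lose nothing

The loss can always be removed in these two classes, without changing the deterministic method.

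> **Theorem 5 (A-stability suffices).** A consistent A-stable method has $\kappa\le1$ if
>
> (i) it is a one-step method with $S(z)=(R(z)-1)/z$, or
>
> (ii) it is a linear multistep method with $\gamma(w)=\alpha(w)/(1-w)$.
>
> With these coefficients, A-stability, the scalar test, and mean-square stability on every stable linear system at every step size are equivalent.

The coefficients themselves are familiar. For a Runge–Kutta method, (i) results from adding the constant $N_n/h$ to the vector field at every stage. Choice (ii) is the usual multistep Maruyama method. The proof shows that every such method is subordinate to the trapezoidal rule, whose noise gain is exact.

The proof of (ii) does not need a matrix exponential, so it extends to equations with memory. Let $\Phi\in L^2(0,\infty)$ be matrix valued, with Laplace transform $\widehat\Phi$, and consider

$$X(t)=x(t)+\sum_r\int_0^t\Phi(t-t')B_rX(t')\,dW^r(t'). \tag{6}$$

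For example, $\widehat\Phi(\zeta)=(\zeta^\nu-A)^{-1}$ with $A$ Hurwitz and $1/2<\nu<1$ gives a fractional SDE. Let $\delta$ come from a consistent A-stable multistep method. We use the following weighted form of the convolution quadrature of Lubich (1988):

$$X_n=x_n+\sum_{j<n}\Omega_{n-1-j}N_j,\qquad \sum_n\Omega_nw^n=\frac{\delta(w)}{h(1-w)}\,\widehat\Phi\Bigl(\frac{\delta(w)}h\Bigr). \tag{7}$$

> **Corollary 6 (Equations with memory).** Suppose that (6) has a solution with $\int_0^\infty\mathbb E|X|^2dt<\infty$ for every deterministic $x\in L^2$. Then (7) satisfies $\sum_n\mathbb E|X_n|^2<\infty$ for every deterministic $(x_n)\in\ell^2$ and every $h>0$.

### 5.3 Symmetric drift is no easier

For a deterministic problem with symmetric drift, only the negative real axis matters. That simplification fails when the noise matrices are arbitrary.

> **Proposition 7 (Real spectra).** Let $\Lambda\subset(-\infty,0)$ be an interval of positive length. Consider a method with real coefficients, not assumed A-stable, and let $0<K<\infty$. Suppose that the scheme with $h=1$ is defined and mean-square stable on every real system that has budget above $K$ and a diagonal drift with entries in $\Lambda$. Then $\kappa\le K$. If the method is a consistent one-step or linear multistep method, its deterministic part is A-stable.

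Hence no finite budget guarantees the stability of SK-ROCK, or of BDF methods of order three to six, even on such systems. The noise matrices here are not bounded in norm, so this does not conflict with convergence on a fixed system.

## 6 Testing the Bounds on Specific Methods

Every method in this section passes the scalar test. We write $x=|\operatorname{Re}z|$, and use the orthonormal Laguerre functions in $H^2$,

$$L_n(z)=\frac1{1-z/2}\Bigl(\frac{1+z/2}{1-z/2}\Bigr)^n .$$

They form the impulse response of the trapezoidal rule.

**Example 8 (Exponential Euler).** The scheme $X_{n+1}=e^{hA}(X_n+N_n)$ satisfies (5), because $2x\le e^{2x}-1$. Here $T\phi=(\phi(n+1))_n$. Take $\phi(t)=\sum_{j=1}^de^{(-\epsilon+2\pi ij)t}$. As $\epsilon\to0$,

$$\|T\phi\|^2\sim\frac{d^2}{2\epsilon},\qquad\|\phi\|^2\sim\frac d{2\epsilon}.$$

So $\kappa_d\ge d$, and this common method is within a constant factor of the worst case. By Theorem 5, multiplying $N_n$ by $(e^{hA}-I)(hA)^{-1}$ instead of $e^{hA}$ removes the loss.

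**Example 9 (Substeps).** Take $s$ trapezoidal substeps, with the whole noise increment in the first. With $q=(1+z/2s)/(1-z/2s)$, we have $R=q^s$ and $S=q^{s-1}/(1-z/2s)$. Condition (5) holds because

$$2x|S|^2=s(1-|q|^2)|q|^{2s-2}\le1-|q|^{2s}.$$

The functions $\tau_n(z)=L_{sn+s-1}(z/s)$ are orthogonal with squared norm $s$. Theorem 1(iii) gives $\kappa=s$.

**Example 10 (A two-step method).** Let $X_{n+1}=X_n+hAX_{n+1}+\frac65N_n-\frac15N_{n-1}$. On the unit circle $|\gamma|^2=1+\frac6{25}|1-w|^2$. Parseval's identity and (3) give

$$\sum_n\tau_n(z)\overline{\tau_n(\zeta)}=\frac{1+\frac6{25}\bigl(2-\frac1{1-z}-\frac1{1-\bar\zeta}\bigr)}{(1-z)(1-\bar\zeta)-1}.$$

Condition (5) becomes $\frac{24}{25}x(x+|z|^2)\le|z|^2(1+2x+|z|^2)$, which holds since $x\le|z|$. For $\phi(t)=e^{-\epsilon t}+e^{-3\epsilon t}$, expansion in $\epsilon$ gives

$$\|T\phi\|^2-\|\phi\|^2\longrightarrow\frac{24}{25}-\frac78>0 .$$

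Thus $\kappa_2>1$.

**Example 11 (Milstein).** For one Brownian motion, the drift-implicit Milstein scheme is

$$(I-\theta hA)X_{n+1}=\bigl[I+(1-\theta)hA+B\Delta W_n+\tfrac12B^2(\Delta W_n^2-h)\bigr]X_n .$$

It passes the scalar test for $\theta\ge3/2$ (Higham, 2000b), but it is not of the form (2). Take

$$h=1,\qquad A=\begin{pmatrix}-1&0\\0&-J\end{pmatrix},\qquad B=\sigma\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad\sigma^2=2(1+\theta).$$

The eigenvalues of $\mathcal V\circ\mathcal G$ are $\pm\sigma^2/(2\sqrt J)$ and $\pm\sigma^2/(1+J)$, so the budget tends to infinity with $J$. The variables $1$, $\Delta W_n$ and $\Delta W_n^2-1$ are orthogonal. The second moment of the first coordinate therefore grows by a factor of at least $\sigma^4/(2(1+\theta)^2)=2$ per step, for every $J$. Theorem 2 cannot be extended to this scheme with any constant.

## 7 Discussion

For methods with one diffusion evaluation, the scalar test checks an operator inequality on single exponentials. The reliability of that check depends on the method. It loses at most a constant for multistep methods, a factor proportional to the degree for rational one-step methods, and a factor proportional to the dimension in general. Once the diffusion is composed with itself, it may guarantee nothing. In Examples 8 to 10 the loss comes entirely from how the noise enters the step, and Theorem 5 gives a choice that avoids it.

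**Extensions.** Theorem 1(iii) makes the constraint $\kappa\le1$ convex in the coefficients $b$. One could therefore optimize accuracy among all noise coefficients that preserve stability.

**Limitations.** We determine the order of the worst-case distortion, but not its exact constant. In Theorem 2 the leading constant lies between $e$ and $2\sqrt e$. The results concern linear autonomous equations and asymptotic stability, and give no bounds on transients or discretization errors. The lower bounds use noise matrices chosen against the method, so a particular application may behave better.

## Appendix A Proofs

We use the following published results.

**(F1) Positive maps** (Schneider, 1965; Damm, 2004). If $0\preceq\mathcal M\preceq\mathcal N$, then $\rho(\mathcal M)\le\rho(\mathcal N)$. For positive $\mathcal A,\mathcal N$, we have $\rho(\mathcal A+\mathcal N)<1$ exactly when $\rho(\mathcal A)<1$ and $\rho(\mathcal N(\mathcal I-\mathcal A)^{-1})<1$. The first line of (4) is the continuous-time form of this statement.

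**(F2) Hyperbolic isoperimetry** (Osserman, 1978). Let $\Omega$ be a smoothly bounded open set with compact closure in $\mathbb D$, and put

$$a=\frac1\pi\int_\Omega\frac{d^2w}{(1-|w|^2)^2},\qquad p=\frac1{2\pi}\int_{\partial\Omega}\frac{|dw|}{1-|w|^2}.$$

Then $p^2\ge a(a+1)$.

**(F3) Carleson embedding** (Petermichl et al., 2007). Let $\mu$ be a positive measure on $\mathbb D$ such that $\int(1-|\xi|^2)|1-\bar\xi q|^{-2}d\mu(q)\le C$ for all $\xi\in\mathbb D$. Then $\int|F|^2d\mu\le2eC\|F\|_{H^2(\mathbb D)}^2$.

The same holds for measures on $\overline{\mathbb D}$ when $F$ is holomorphic near $\overline{\mathbb D}$. Indeed, the image of $\mu$ under $q\mapsto rq$ satisfies the same hypothesis, and we may let $r\uparrow1$.

**(F4) Boundary subordination** (Elliott and Jury, 2012). Let $\chi$ be a holomorphic self-map of the right half-plane with $\chi(\zeta)/\zeta\to1$ as $\zeta\to\infty$ nontangentially. Then $F\mapsto F\circ\chi$ has norm one on the Hardy space of that half-plane.

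### A.1 The discrete criterion

The increments in (2) are centered and independent of $Z_n$. Hence $P_n=\mathbb E[Z_nZ_n^*]$ satisfies

$$P_{n+1}=MP_nM^*+h\,b\,\mathcal V(cP_nc^*)\,b^*,$$

with $M,b,c$ evaluated at $hA$. Call the two terms $\mathcal A(P_n)$ and $\mathcal N(P_n)$. Semidefinite matrices span the Hermitian ones, so stability is equivalent to $\rho(\mathcal A+\mathcal N)<1$.

Apply (F1) and expand $(\mathcal I-\mathcal A)^{-1}=\sum_n\mathcal A^n$. A cyclic permutation of factors gives $\rho(\mathcal N(\mathcal I-\mathcal A)^{-1})=\rho(\mathcal V\circ\mathcal G_h)$, which proves the second line of (4).

Triangularizing $A$ shows that the eigenvalues of $M(hA)$ are those of the matrices $M(h\lambda)$, with $\lambda$ an eigenvalue of $A$. So $\rho(M(hA))<1$ when the method is A-stable and $A$ is Hurwitz.

### A.2 Proof of Theorem 1

**Part (i).** Applying the definition of $\kappa_d$ to $hA$ gives

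$$v^*\mathcal G_h(yy^*)v=h\,\|T(v^*e^{thA}y)\|^2\le\kappa_d\int_0^\infty|v^*e^{tA}y|^2dt=\kappa_d\,v^*\mathcal G(yy^*)v .$$

Every semidefinite matrix is a sum of matrices $yy^*$, so $\mathcal G_h\preceq\kappa_d\mathcal G$. The stability claim follows from (F1) and (4).

**Part (ii).** For $\phi=v^*e^{tA}y$ take $B_1=yv^*$. Then $\mathcal V(Y)=(v^*Yv)\,yy^*$ has rank at most one. With $h=1$,

$$\rho(\mathcal V\circ\mathcal G)=\|\phi\|^2,\qquad\rho(\mathcal V\circ\mathcal G_1)=\|T\phi\|^2. \tag{8}$$

Both are finite. Choose $\phi\in E_d$ with $\|T\phi\|^2>K\|\phi\|^2$, and scale it so that $\|T\phi\|=1$.

**An extension argument.** Let $\Lambda\subset\mathbb C_-$ have an accumulation point in $\mathbb C_-$. Suppose that $\|T\phi\|^2\le K\|\phi\|^2$ on the span of $\{e^{tz}:z\in\Lambda\}$. We claim that every $\tau_n$ lies in $H^2$ and that $\kappa\le K$. This does not require A-stability.

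The span is dense in $L^2$, because a function in $H^2$ that vanishes on $\Lambda$ is zero. So $T$ extends from it to an operator $\widetilde T$ of squared norm at most $K$, with coordinates $(\widetilde T\phi)_n=\int\phi\,p_n$ for some $p_n\in L^2$. The function $\int e^{tz}p_n(t)\,dt$ agrees with $\tau_n$ on $\Lambda$, hence on $\mathbb C_-$. Differentiating in $z$ shows that $\widetilde T=T$ on every $E_d$, which proves the claim.

**Part (iii).** If $\kappa<\infty$, the extension argument gives $\tau_n\in H^2$. Whenever $\tau_n(z)=\int e^{tz}p_n(t)\,dt$ for all $n$, we have $\sum_na_n(T\phi)_n=\int\phi\sum_na_np_n$. Take the supremum of the modulus over finite unit sequences $a$ and unit functions $\phi\in\bigcup_dE_d$. The left side gives $\sqrt\kappa$. By density, the right side gives $\sup_a\|\sum_na_n\tau_n\|$. ∎

### A.3 Proof of Lemma 3

**Passing to the disc.** Substitute $z=(w-1)/(w+1)$, and multiply both $f$ and $u$ by $\sqrt2/(1+w)$, a square root of $dz/dw$. Keep the names $f,u$. The sum of residues is unchanged, and now $(1-|w|^2)|f(w)|^2\le1$. The new $u$ has at most $d$ poles in $\mathbb D$. It has none on the circle, because the original $u$ vanishes at infinity. The integral in the lemma becomes the mean of $|u|^2$ over the circle.

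We may assume that $u\ne0$, so that it has a pole in $\mathbb D$, and that this mean equals one. Let $I$ be the modulus of the sum of residues.

**Level sets.** Put

$$H(w)=(1-|w|^2)|u(w)|^2,\qquad\Omega_t=\{w\in\mathbb D:H(w)>1/t\}\quad(t>0).$$

Each $\Omega_t$ has compact closure in $\mathbb D$. It contains all the poles of $u$ in $\mathbb D$ and none of its zeros. Let $a(t)$ and $p(t)$ be its area and perimeter, normalized as in (F2).

Away from the poles, $H$ is real analytic and nonconstant, so its level sets have measure zero. Thus $a$ is continuous and nondecreasing, with $a(0+)=0$ and $a(\infty)=\infty$. By Sard's theorem, $1/t$ is a regular value of $H$ for almost every $t$. The next three inequalities hold for such $t$.

On $\partial\Omega_t$ we have $|fu|\le t^{-1/2}(1-|w|^2)^{-1}$. The residue theorem and (F2) therefore give

$$p^2\ge I^2t,\qquad p^2\ge a(a+1). \tag{9}$$

Inside $\Omega_t$, the Laplacian of $\log H$ is $-4(1-|w|^2)^{-2}$, plus a point mass $-4\pi j$ at each pole of order $j$. Green's formula and the coarea formula give

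$$\int_{\partial\Omega_t}|\nabla\log H|\,|dw|\le4\pi(a+d),\qquad \int_{\partial\Omega_t}\frac{|dw|}{(1-|w|^2)^2\,|\nabla\log H|}=\pi t\,a'(t).$$

By the Cauchy–Schwarz inequality,

$$p^2\le(a+d)\,t\,a'. \tag{10}$$

**Two integrations.** Since $a$ is nondecreasing, lower bounds on $a'$ that hold almost everywhere may be integrated. The first inequality in (9), with (10), gives $(a+d)a'\ge I^2$. Hence

$$I^2t\le\tfrac12a^2+da. \tag{11}$$

The second gives

$$\Bigl(\frac da-\frac{d-1}{1+a}\Bigr)a'\ge\frac1t .$$

So $a^d(1+a)^{1-d}/t$ is nondecreasing in $t$. It is also at most $a/t$.

**The limit $t\to\infty$.** Fix $r_0<1$ larger than the moduli of the poles in $\mathbb D$, and put $U(\vartheta)=\max_{r_0\le r\le1}|u(re^{i\vartheta})|^2$. A point $re^{i\vartheta}\in\Omega_t$ with $r\ge r_0$ satisfies $(1-r^2)^{-1}<tU(\vartheta)$. In polar coordinates the area element is $d\bigl((1-r^2)^{-1}\bigr)\,d\vartheta/2\pi$. Therefore

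$$a(t)\le\frac1{1-r_0^2}+\frac t{2\pi}\int_0^{2\pi}U(\vartheta)\,d\vartheta .$$

Letting $t\to\infty$ and then $r_0\uparrow1$ gives $\limsup a(t)/t\le1$. By the monotonicity above, $t\ge a^d(1+a)^{1-d}$ for all $t$.

**Choosing the level.** Inserting this in (11) yields

$$I^2\le\Bigl(d+\frac a2\Bigr)\Bigl(1+\frac1a\Bigr)^{d-1}.$$

The area takes every positive value. For $d\ge2$, choose $a=2(d-1)$ to get $I^2\le\sqrt e\,(2d-1)$. For $d=1$, let $a\to0$. ∎

### A.4 Proof of Theorem 2

**Part (i).** Let $(a_n)$ be a finite unit sequence and put $f=\sum_na_n\tau_n$. By (5), $f$ satisfies the hypothesis of Lemma 3. For $\phi=v^*e^{tA}y\in E_d$, take $u(z)=v^*(z-A)^{-1}y$.

The residues of $fu$ sum to $v^*f(A)y=\sum_na_n(T\phi)_n$. Plancherel's identity gives $\frac1{2\pi}\int|u(i\omega)|^2d\omega=\|\phi\|^2$. Apply the lemma and take the supremum over $(a_n)$.

**Part (ii): the method.** Put $C_d=d^d/(d-1)^{d-1}$. Fix $0<\eta<1$, and for large $J$ define

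$$q=\frac{J+z}{J-z},\qquad g=\frac{\sqrt{2J}}{J-z}\,q^{d-1},\qquad f=\eta\sqrt{C_d}\,g .$$

Then $\|g\|=1$ and $\sup_{\mathbb C_-}|g|\le\sqrt{2/J}$. With $x=|\operatorname{Re}z|$,

$$2x|g|^2=(1-|q|^2)|q|^{2d-2}\le1/C_d .$$

Consider the consistent A-stable method of degree $d+1$ given by

$$R=\frac1{1-z},\qquad S=\frac{1-zf}{1-z}=f+\frac{1-f}{1-z}.$$

Condition (5) reads $2x|1-zf|^2\le2x+|z|^2$. Its left side is at most $2x+|z|^2(4\sup|f|+\eta^2)$. So the method passes the scalar test once $J$ is large.

**Part (ii): the test function.** Write $g(z)=\int e^{tz}\phi(t)\,dt$. Then $\phi$ is $e^{-Jt}$ times a real polynomial of degree $d-1$. It has norm one and lies in $E_d$, with $A$ a Jordan block.

We have $\langle(1-z)^{-1},g\rangle=g(-1)$ and $\|f/(1-z)\|\le\sup|f|$. Both are $O(J^{-1/2})$, so

$$(T\phi)_0=\langle S,g\rangle=\eta\sqrt{C_d}+O(J^{-1/2}).$$

Let $J\to\infty$ and then $\eta\uparrow1$. Finally, $C_d=(d-1)\bigl(1+\frac1{d-1}\bigr)^d>e(d-1)$. ∎

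### A.5 Proof of Proposition 4

**Part (i).** Write $R=P/Q$ and $S=N/Q$ with $\deg Q\le s$. Since $|R|<1$ on $\mathbb C_-$, also $\deg P\le s$. For $\xi\in\mathbb D$ put

$$f_\xi=\frac{\sqrt{1-|\xi|^2}\,S}{1-\bar\xi R}=\frac{\sqrt{1-|\xi|^2}\,N}{Q-\bar\xi P}.$$

The inequality $(1-|\xi|^2)(1-|R|^2)\le|1-\bar\xi R|^2$ and (5) give $2|\operatorname{Re}z|\,|f_\xi|^2\le1$. This bound forces the rational function $f_\xi$ to vanish at infinity and to have no pole on the imaginary axis. In particular $f_\xi\in H^2$, and $S=f_0\in H^2$.

Apply Lemma 3 to $f_\xi$ and $u(z)=\overline{f_\xi(-\bar z)}$, which has at most $s$ poles, all in $\mathbb C_-$. On the axis $f_\xi u=|f_\xi|^2$, so the residues sum to $\|f_\xi\|^2$. It follows that $\|f_\xi\|^2\le\sqrt e\,(2s-1)$.

Let $\mu$ be the image of the measure $|S(i\omega)|^2d\omega/2\pi$ under $\omega\mapsto R(i\omega)$. The last bound is the hypothesis of (F3). Therefore

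$$\Bigl\|\sum_na_nSR^n\Bigr\|^2=\int\Bigl|\sum_na_nq^n\Bigr|^2d\mu(q)\le2e^{3/2}(2s-1)\sum_n|a_n|^2,$$

and Theorem 1(iii) applies.

**Part (ii).** By A-stability, $\alpha+\beta$ has no zero in $\overline{\mathbb D}$, and $q=(\beta-\alpha)/(\beta+\alpha)$ maps $\overline{\mathbb D}$ into itself. Equation (3) becomes

$$\sum_n\tau_n(z)w^n=\frac{\sqrt2\,\gamma(w)}{\alpha(w)+\beta(w)}\,F_z(q(w)),\qquad F_z(q)=\frac{\sqrt2}{(1-z)-(1+z)q}.$$

In $H^2(\mathbb D)$ we have $\langle F_z,F_\zeta\rangle=-1/(z+\bar\zeta)$, which is also the inner product of $e^{tz}$ and $e^{t\zeta}$ in $L^2$.

Let $\mu$ be the image under $q$ of the measure $2|\gamma/(\alpha+\beta)|^2\,|dw|/2\pi$ on the circle. For $\phi=\sum_jc_je^{tz_j}$ and $F=\sum_jc_jF_{z_j}$,

$$\|\phi\|^2=\|F\|^2_{H^2(\mathbb D)},\qquad\|T\phi\|^2=\int|F|^2d\mu .$$

Up to scalar factors, the $F_z$ run through all the functions $(1-\bar\xi q)^{-1}$ with $\xi\in\mathbb D$. So (5) is the hypothesis of (F3) with $C=1$. Hence $\|T\phi\|^2\le2e\|\phi\|^2$, and the extension argument of Appendix A.2 gives $\kappa\le2e$. ∎

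### A.6 Proof of Theorem 5 and Corollary 6

**Subordination at the origin.** Let $\psi$ be a holomorphic self-map of the left or right half-plane, with $\psi(\zeta)=\zeta+O(\zeta^2)$ at zero. Then

$$(W_\psi F)(\zeta)=\frac{\psi(\zeta)}\zeta F(\psi(\zeta))$$

is a contraction on the corresponding Hardy space. To see this, note that $F\mapsto\zeta^{-1}F(1/\zeta)$ is a unitary involution. It conjugates $W_\psi$ to composition with $\chi(\zeta)=1/\psi(1/\zeta)$, to which (F4) applies. The left half-plane case follows by reflection.

**Part (i).** The function $\psi=2(R-1)/(R+1)$ maps $\mathbb C_-$ into itself and equals $z+O(z^2)$ at zero. Direct substitution gives

$$W_\psi L_n=\frac{R-1}z\,R^n=\tau_n .$$

The $L_n$ are orthonormal, so Theorem 1(iii) gives $\kappa\le1$.

**Part (ii).** Put $\zeta=2(1-w)/(1+w)$ and $\psi(\zeta)=\delta(w)$. This is a self-map of the right half-plane, and consistency gives $\psi(\zeta)=\zeta+O(\zeta^2)$. For any $\phi\in L^2$ with Laplace transform $\widehat\phi$,

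$$\frac{\delta(w)}{1-w}\,\widehat\phi(\delta(w))=\frac2{1+w}\,(W_\psi\widehat\phi)(\zeta).$$

The map $G\mapsto2G(\zeta(w))/(1+w)$ is unitary onto $H^2(\mathbb D)$. Therefore

$$\Bigl\|\frac\delta{1-w}\,\widehat\phi\circ\delta\Bigr\|_{H^2(\mathbb D)}\le\|\phi\|. \tag{12}$$

For $\phi=e^{tz}$ we have $\widehat\phi(\zeta)=1/(\zeta-z)$, so by (3) the function on the left is $\sum_n(T\phi)_nw^n$. Linearity and differentiation in $z$ extend this identity to every $E_d$. Hence $\kappa\le1$.

**The equivalence.** By Theorem 1(i), A-stability now implies stability on every stable system. That implies the scalar test, which implies A-stability on taking zero noise.

**Corollary 6.** Put $\mathcal G(Y)=\int_0^\infty\Phi Y\Phi^*dt$ and $\mathcal G_h(Y)=h\sum_n\Omega_nY\Omega_n^*$. Applying (12) to $\phi(t)=v^*\Phi(ht)y$ gives $\mathcal G_h\preceq\mathcal G$.

Choose $x\in L^2$ with $\int xx^*dt=I$. By the Itô isometry, $P=\int\mathbb E[XX^*]\,dt$ satisfies $P=I+\mathcal G\mathcal V(P)$. Thus $P\succ0$ and $\mathcal G\mathcal V(P)\preceq(1-1/\|P\|)P$. It follows that $\rho(\mathcal G_h\mathcal V)\le\rho(\mathcal G\mathcal V)<1$.

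For the scheme, the partial sums $P_J=\sum_{n\le J}\mathbb E[X_nX_n^*]$ satisfy

$$P_J\preceq\sum_nx_nx_n^*+\mathcal G_h\mathcal V(P_J).$$

Applying the positive map $(\mathcal I-\mathcal G_h\mathcal V)^{-1}$ bounds $P_J$ uniformly in $J$. ∎

### A.7 Proof of Proposition 7

**The bound on $\kappa$.** Let $\phi=\sum_jc_je^{tz_j}$ with $z_j\in\Lambda$ and real $c_j$. Apply (8) to $A=\operatorname{diag}(z_j)$ and the matrix $B_1$ whose rows all equal $(c_j)_j$. By hypothesis, $\|\phi\|^2<1/K$ implies $\|T\phi\|^2<1$. Scaling gives $\|T\phi\|^2\le K\|\phi\|^2$.

The $\tau_n$ are real on $\Lambda$, so the bound extends to complex coefficients by taking real and imaginary parts. The extension argument of Appendix A.2 gives $\kappa\le K$. In particular, $\sum_n|\tau_n(z)|^2<\infty$ throughout $\mathbb C_-$.

**One-step methods.** Consistency gives $S\not\equiv0$. Convergence of $\sum_n|SR^n|^2$ then forces $|R|<1$ outside a discrete set. So $R$ has no poles, and the maximum principle gives $|R|<1$ on all of $\mathbb C_-$.

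**Multistep methods.** Suppose that $\delta$ takes a value in $\mathbb C_-$ somewhere in $\mathbb D$. It then does so on an open set, in which we can choose $w_0$ with $\gamma(w_0)\ne0$ and $\delta(w_0)\ne\delta(0)$. For $z=\delta(w_0)$, the right side of (3) has a pole at $w_0$. This contradicts the square summability of its coefficients.

Hence $\delta$ omits $\mathbb C_-$. Since it is nonconstant, the open mapping theorem shows that it maps $\mathbb D$ into the right half-plane, which is A-stability. ∎

## References

- Abdulle, A., Almuslimani, I. and Vilmart, G. (2018). Optimal explicit stabilized integrator of weak order 1 for stiff and ergodic stochastic differential equations. *SIAM/ASA J. Uncertain. Quantif.* 6.
- Abdulle, A., Vilmart, G. and Zygalakis, K. C. (2013a). Weak second order explicit stabilized methods for stiff stochastic differential equations. *SIAM J. Sci. Comput.* 35.
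- Abdulle, A., Vilmart, G. and Zygalakis, K. C. (2013b). Mean-square A-stable diagonally drift-implicit integrators of weak second order for stiff Itô stochastic differential equations. *BIT* 53.
- Andersson, A. and Kruse, R. (2017). Mean-square convergence of the BDF2-Maruyama and backward Euler schemes for SDE satisfying a global monotonicity condition. *BIT* 57.
- Buckwar, E., Horváth-Bokor, R. and Winkler, R. (2006). Asymptotic mean-square stability of two-step methods for stochastic ordinary differential equations. *BIT* 46.
- Buckwar, E. and Kelly, C. (2010). Towards a systematic linear stability analysis of numerical methods for systems of stochastic differential equations. *SIAM J. Numer. Anal.* 48.
- Buckwar, E. and Sickenberger, T. (2012). A structural analysis of asymptotic mean-square stability for multi-dimensional linear stochastic differential systems. *Appl. Numer. Math.* 62.
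- Buckwar, E. and Winkler, R. (2006). Multistep methods for SDEs and their application to problems with small noise. *SIAM J. Numer. Anal.* 44.
- Damm, T. (2004). *Rational Matrix Equations in Stochastic Control.* Springer.
- Debrabant, K. and Rößler, A. (2009). Diagonally drift-implicit Runge–Kutta methods of weak order one and two for Itô SDEs and stability analysis. *Appl. Numer. Math.* 59.
- Dyn'kin, E. (2000). Rational functions in Bergman spaces. *Oper. Theory Adv. Appl.* 113.
- Elliott, S. and Jury, M. T. (2012). Composition operators on Hardy spaces of a half-plane. *Bull. London Math. Soc.* 44.
- Higham, D. J. (2000a). Mean-square and asymptotic stability of the stochastic theta method. *SIAM J. Numer. Anal.* 38.
- Higham, D. J. (2000b). A-stability and stochastic mean-square stability. *BIT* 40.
- Huang, C. (2012). Exponential mean square stability of numerical methods for systems of stochastic differential equations. *J. Comput. Appl. Math.* 236.
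- Komori, Y., Cohen, D. and Burrage, K. (2017). Weak second order explicit exponential Runge–Kutta methods for stochastic differential equations. *SIAM J. Sci. Comput.* 39.
- Kulikov, A. (2022). Functionals with extrema at reproducing kernels. *Geom. Funct. Anal.* 32.
- Lubich, C. (1988). Convolution quadrature and discretized operational calculus I. *Numer. Math.* 52.
- Nicola, F. and Tilli, P. (2022). The Faber–Krahn inequality for the short-time Fourier transform. *Invent. Math.* 230.
- Osserman, R. (1978). The isoperimetric inequality. *Bull. Amer. Math. Soc.* 84.
- Petermichl, S., Treil, S. and Wick, B. D. (2007). Carleson potentials and the reproducing kernel thesis for embedding theorems. *Illinois J. Math.* 51.
- Saito, Y. and Mitsui, T. (1996). Stability analysis of numerical schemes for stochastic differential equations. *SIAM J. Numer. Anal.* 33.
- Saito, Y. and Mitsui, T. (2002). Mean-square stability of numerical schemes for stochastic differential systems. *Vietnam J. Math.* 30.
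- Schneider, H. (1965). Positive operators and an inertia theorem. *Numer. Math.* 7.
- Sharma, N., Gomezjurado Gonzalez, L., Talluri, G., Chandar, S. and Naganuma, H. (2026). Understanding stability of outer Nesterov momentum on stochastic pseudo-gradients. arXiv:2610.22623.
- Spijker, M. N. (1991). On a conjecture by LeVeque and Trefethen related to the Kreiss matrix theorem. *BIT* 31.
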